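\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\usepackage[margin=2.3cm,nohead]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\Graph}{\operatorname{Graph}}

\begin{document}
\title{A convexity proof of convergence for double inertial projection and contraction methods on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Uddin, Alshahrani and Ansari that their double inertial projection--contraction method converges weakly to a solution of a monotone variational inclusion. In the variables $x_n$ and $2x_n-x_{n-1}$, the inertial steps are convex combinations. Hence the larger of the distances from these two points to a solution is eventually nonincreasing. This observation replaces the usual energy computation and the Alvarez--Attouch lemma. It also removes the assumption that the inertial parameters are nondecreasing, and it enlarges the parameter range. The residual estimate and the strong and $R$-linear convergence theorems follow from the same inequality in a few lines. A short proof of convergence to the minimum-norm solution is included for the Halpern-type variant.
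\end{abstract}

\section{Introduction}

Variational inclusions are a common language for convex programs, variational inequalities and feasibility problems. Let $\HH$ be a real Hilbert space, let $A\colon\HH\to2^{\HH}$ be maximal monotone, and let $B\colon\HH\to\HH$ be monotone and Lipschitz continuous. The problem is to find $x\in\HH$ with
\begin{equation}\label{problem}
0\in A(x)+B(x).
\end{equation}
Its set of solutions is written $\Omega$.

The projection--contraction method solves \eqref{problem} without cocoercivity of $B$. A forward--backward step determines a half-space containing $\Omega$, and the method then takes a relaxed projection onto that half-space. See He~\cite{He} for variational inequalities and Zhang and Wang~\cite{ZW} for inclusions. Inertial terms entered the study of monotone inclusions through the work of Alvarez and Attouch~\cite{AA}. Schemes with two separate extrapolations were studied by Dong, Cho and Rassias~\cite{DCR} and by Yao, Iyiola and Shehu~\cite{YIS}, among others.

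Recently, Uddin, Alshahrani and Ansari~\cite{UAA} considered the iteration
\[
z_n=x_n+\beta(x_n-x_{n-1}),\qquad w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha)z_n+\alpha u_n,
\]
where $u_n$ is obtained from $w_n$ by one projection--contraction step with an adaptive stepsize. Their main theorem \cite[Theorem~9]{UAA} states that $\{x_n\}$ converges weakly to a solution if $\Omega\ne\emptyset$ and
\begin{equation}\label{oldrange}
0<\alpha<\frac13,\qquad 0\le\beta<\frac{1-3\alpha}{3(1-\alpha)},\qquad 0\le\theta_n\le\theta_{n+1}\le1.
\end{equation}

Their proof follows the pattern of \cite{AA}. For $p\in\Omega$ and $\varphi_n=\|x_n-p\|^2$, several squared norms are expanded to show that an energy of the form
\[
\varphi_n-a_n\varphi_{n-1}+c_n\|x_n-x_{n-1}\|^2,\qquad a_n=(1-\alpha)\beta+\alpha\theta_n,
\]
decreases. This uses $\theta_n\le\theta_{n+1}$. Since the energy has a negative term, a further recursion is solved to bound it from below. This gives $\sum\|x_n-x_{n-1}\|^2<\infty$, and the Alvarez--Attouch lemma on second-order difference inequalities then shows that $\varphi_n$ converges. The same steps occur in the recent paper \cite{SC}.

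The closest general result we know is due to Cortild and Peypouquet \cite[Theorem~2.1]{CP}. It treats two extrapolations for families of quasi-nonexpansive maps, allows perturbations, and covers parameter values that we do not. It also assumes that $\{a_n\}$ is nondecreasing, and their analysis uses square summability of the increments and an extension of the same lemma.

Our contributions are as follows.
\begin{enumerate}
\item We prove the weak convergence theorem without any of these steps. They are replaced by the fact that
\[
\max\bigl\{\|x_n-p\|,\ \|2x_n-x_{n-1}-p\|\bigr\}
\]
is eventually nonincreasing, which is read off from two convex combinations (Lemma~\ref{lem:key}).
\item The proof allows an arbitrary sequence $\{\theta_n\}\subset[0,1]$ and needs only $\alpha+(1-\alpha)\beta\le1/2$, whereas \eqref{oldrange} requires $\alpha+(1-\alpha)\beta<1/3$. The constant $1/2$ cannot be increased.
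\item The same lemma gives the residual estimate of \cite[Theorem~10]{UAA}. Under strong monotonicity it gives $R$-linear convergence on the whole parameter range, which contains both \cite[Theorem~11]{UAA} and \cite[Theorem~12]{UAA}.
\end{enumerate}

The change of variables has precedents. Accelerated gradient methods can be written through convex combinations with an auxiliary extrapolated sequence, as in Auslender and Teboulle~\cite{AT}. In the numerical analysis of differential equations, Hundsdorfer, Ruuth and Spiteri~\cite{HRS} obtain norm bounds by rewriting multistep schemes with nonnegative coefficients. We have not seen this idea applied to the present iteration. The other ingredients are standard. We credit them where they occur and prove them, so that no result of \cite{UAA} or of the inertial literature is assumed.

Section~\ref{S:2} contains two classical lemmas. Section~\ref{S:3} states the algorithms and proves the convergence theorems, including, for completeness, the minimum-norm theorem \cite[Theorem~13]{UAA}. Section~\ref{S:4} shows that the constant $1/2$ is sharp, and Section~\ref{S:5} concludes.

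\section{Preliminaries}\label{S:2}

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. For $F\colon\HH\to2^{\HH}$, put $\Graph(F)=\{(y,v):v\in F(y)\}$.

\begin{definition}
An operator $F$ is \emph{monotone} if $\langle v-v',y-y'\rangle\ge0$ for all $(y,v),(y',v')\in\Graph(F)$. It is \emph{$\nu$-strongly monotone}, where $\nu>0$, if the right-hand side can be replaced by $\nu\|y-y'\|^2$. It is \emph{maximal monotone} if it is monotone and has no proper monotone extension.
\end{definition}

If $A$ is maximal monotone and $\lambda>0$, the resolvent $J^A_\lambda=(I+\lambda A)^{-1}$ is a nonexpansive map defined on all of $\HH$; see \cite{BC}. Beyond this fact, we use only Banach's contraction principle, the existence of weakly convergent subsequences of bounded sequences, and the projection theorem. The next two lemmas go back to Minty and Opial, respectively; see again \cite{BC}.

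\begin{lemma}\label{lem:minty}
Let $A$ be maximal monotone and let $B$ be monotone and $L$-Lipschitz continuous. Then $x\in\Omega$ if and only if $\langle v,y-x\rangle\ge0$ for all $(y,v)\in\Graph(A+B)$. In particular, $\Omega$ is closed and convex.
\end{lemma}

\begin{proof}
Necessity follows from the monotonicity of $A+B$. Conversely, fix $t\in(0,1/L)$. The contraction $y\mapsto J^A_t(x-tB(y))$ has a fixed point $y$, and $v:=(x-y)/t\in(A+B)(y)$. For this pair the hypothesis reads $-\|x-y\|^2/t\ge0$. Thus $y=x$ and $v=0$.
\end{proof}

\begin{lemma}\label{lem:opial}
Let $\{x_n\}$ be bounded, and suppose that $\lim_n\|x_n-p\|$ exists for each of its weak subsequential limits $p$. Then $\{x_n\}$ converges weakly.
\end{lemma}

\begin{proof}
If $p$ and $p'$ are two such limits, then
$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$
converges. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$.
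\end{proof}

\section{Algorithms and Their Convergence}\label{S:3}

We first state the hypotheses and the basic method, which is called IPCMAS1 in \cite{UAA}.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}[leftmargin=3em]
\item[\textup{(A1)}] The operator $A$ is maximal monotone.
\item[\textup{(A2)}] The operator $B$ is monotone and has Lipschitz constant $L>0$.
\item[\textup{(A3)}] Problem \eqref{problem} has a solution.
\item[\textup{(A4)}] $\alpha\in(0,1)$, $\beta\in[0,1]$, $\{\theta_n\}\subset[0,1]$, and $\delta:=\alpha+(1-\alpha)\beta\le\frac12$.
\end{itemize}
\end{assumption}

\begin{algorithm}[IPCMAS1 \cite{UAA}]\label{alg1}\leavevmode
\begin{description}
\item[Step 0.] Fix $x_0,x_1\in\HH$, $\mu\in(0,1)$, $\gamma\in(0,2)$, $\lambda_1>0$ and a summable sequence $\{\xi_n\}\subset[0,\infty)$. Repeat Steps 1--3 for $n=1,2,\dots$.
\item[Step 1.] Put $z_n=x_n+\beta(x_n-x_{n-1})$ and $w_n=x_n+\theta_n(x_n-x_{n-1})$.
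\item[Step 2.] Put
\begin{gather*}
y_n=J^A_{\lambda_n}\bigl(w_n-\lambda_nB(w_n)\bigr),\qquad
d_n=w_n-y_n-\lambda_n\bigl(B(w_n)-B(y_n)\bigr),\\
\eta_n=\frac{\langle w_n-y_n,d_n\rangle}{\|d_n\|^2},\qquad
u_n=w_n-\gamma\eta_nd_n,\qquad
\lambda_{n+1}=\min\left\{\frac{\mu\|w_n-y_n\|}{\|B(w_n)-B(y_n)\|},\ \lambda_n+\xi_n\right\},
\end{gather*}
with $\eta_n=0$ if $d_n=0$, and $\lambda_{n+1}=\lambda_n+\xi_n$ if $B(w_n)=B(y_n)$.
\item[Step 3.] Put $x_{n+1}=(1-\alpha)z_n+\alpha u_n$.
\end{description}
\end{algorithm}

\begin{remark}
The upper bound on $\beta$ in \eqref{oldrange} says exactly that $\delta<1/3$, so \eqref{oldrange} implies (A4). In \cite{UAA} the method stops when $y_n=w_n$, in which case $y_n\in\Omega$ by the definition of the resolvent. We omit this test. The formulas remain meaningful, and runs that never stop are unchanged.
\end{remark}

The next lemma concerns Step 2 alone and involves no inertia. It combines the usual projection--contraction estimate \cite{He,ZW} with the stepsize argument of Liu and Yang~\cite{LY}. We write
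\[
\kappa:=\frac{2-\gamma}{\gamma}>0,\qquad v_n:=\frac{d_n}{\lambda_n}.
\]
By the definition of $y_n$, we have $w_n-y_n-\lambda_nB(w_n)\in\lambda_nA(y_n)$, that is,
\begin{equation}\label{incl}
v_n\in(A+B)(y_n).
\end{equation}

\begin{lemma}\label{lem:step}
Assume \textup{(A1)--(A3)}, and apply Step 2 to any sequence $\{w_n\}\subset\HH$. There are $N\ge1$ and $K>0$ such that, for all $n\ge N$ and $p\in\Omega$,
\begin{align}
\|w_n-y_n\|+\|v_n\|&\le K\|u_n-w_n\|,\label{res}\\
\|u_n-p\|^2&\le\|w_n-p\|^2-\kappa\|u_n-w_n\|^2.\label{fejer}
\end{align}
Moreover, if $w_n\rightharpoonup\bar x$ and $u_n-w_n\to0$ along a subsequence, then $\bar x\in\Omega$.
\end{lemma}

\begin{proof}
By induction, $\lambda_n\ge\underline\lambda:=\min\{\lambda_1,\mu/L\}$. Since $\lambda_n+\sum_{k\ge n}\xi_k$ is nonincreasing, $\lambda_n$ has a positive limit. Fix $q\in(\mu,1)$ and choose $N$ with $\mu\lambda_n/\lambda_{n+1}\le q$ for $n\ge N$. For such $n$, with $e_n:=w_n-y_n$, the stepsize rule gives
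\[
\|d_n-e_n\|=\lambda_n\|B(w_n)-B(y_n)\|\le q\|e_n\|.
\]
The triangle inequality yields $(1-q)\|e_n\|\le\|d_n\|$, and squaring yields $\|d_n\|^2\le2\langle e_n,d_n\rangle$. Thus $\eta_n\ge1/2$ unless $d_n=0$, and in both cases $\|d_n\|\le\frac2\gamma\|u_n-w_n\|$. This proves \eqref{res} with $K=\frac2\gamma\bigl(\frac1{1-q}+\frac1{\underline\lambda}\bigr)$.

By \eqref{incl} and monotonicity, $\langle d_n,y_n-p\rangle\ge0$. Hence $\langle d_n,w_n-p\rangle\ge\langle d_n,e_n\rangle=\eta_n\|d_n\|^2$. Since $\eta_n\ge0$,
\[
\|u_n-p\|^2-\|w_n-p\|^2=\gamma^2\eta_n^2\|d_n\|^2-2\gamma\eta_n\langle d_n,w_n-p\rangle\le-\gamma(2-\gamma)\eta_n^2\|d_n\|^2,
\]
which is \eqref{fejer}.

Along the given subsequence, \eqref{res} shows that $y_n\rightharpoonup\bar x$ and $v_n\to0$. For $(y,v)\in\Graph(A+B)$, the inequality $\langle v-v_n,y-y_n\rangle\ge0$ therefore gives $\langle v,y-\bar x\rangle\ge0$ in the limit. By Lemma~\ref{lem:minty}, $\bar x\in\Omega$.
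\end{proof}

From now on, $N$ and $K$ are as in Lemma~\ref{lem:step}.

\subsection{Weak Convergence}

For $p\in\Omega$, define
\[
r_n:=2x_n-x_{n-1},\qquad M_n:=\max\bigl\{\|x_n-p\|^2,\ \|r_n-p\|^2\bigr\}.
\]
The following lemma is the new step.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass}, the iterates of Algorithm~\ref{alg1} satisfy, for all $p\in\Omega$ and $n\ge N$,
\begin{equation}\label{key}
M_{n+1}\le(1-\alpha)M_n+\alpha\|u_n-p\|^2\le M_n-\alpha\kappa\|u_n-w_n\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $w_n=(1-\theta_n)x_n+\theta_nr_n$, the convexity of $\|\cdot-p\|^2$ gives $\|w_n-p\|^2\le M_n$. By \eqref{fejer}, the second inequality in \eqref{key} holds, and $\|u_n-p\|^2\le M_n$. Since $z_n=(1-\beta)x_n+\beta r_n$,
\begin{align*}
x_{n+1}&=(1-\delta)\,x_n+(\delta-\alpha)\,r_n+\alpha\,u_n,\\
r_{n+1}&=(1-2\delta)\,x_n+2(\delta-\alpha)\,r_n+2\alpha\,u_n.
\end{align*}
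As $\alpha\le\delta\le1/2$, both are convex combinations of three points whose squared distances to $p$ are at most $M_n$, and both give $u_n$ weight at least $\alpha$. Convexity now gives the first inequality.
\end{proof}

\begin{theorem}\label{thm:weak}
Under Assumption~\ref{ass}, the sequence $\{x_n\}$ of Algorithm~\ref{alg1} converges weakly to a solution of \eqref{problem}.
\end{theorem}

\begin{proof}
Let $p\in\Omega$. By \eqref{key}, $\{M_n\}$ converges, $\{x_n\}$ is bounded, and $u_n-w_n\to0$. Steps 1 and 3 give
\[
x_{n+1}-x_n=\bigl((1-\alpha)\beta+\alpha\theta_n\bigr)(x_n-x_{n-1})+\alpha(u_n-w_n).
\]
The finite number $\ell:=\limsup_n\|x_n-x_{n-1}\|$ therefore satisfies $\ell\le\delta\ell$, so $\ell=0$. Hence $r_n-x_n\to0$ and $w_n-x_n\to0$. The first limit shows that $\|x_n-p\|$ converges, with the same limit as $\sqrt{M_n}$. The second, with Lemma~\ref{lem:step}, shows that every weak subsequential limit of $\{x_n\}$ lies in $\Omega$. Since $p\in\Omega$ was arbitrary, Lemma~\ref{lem:opial} applies.
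\end{proof}

The nonasymptotic estimate of \cite[Theorem~10]{UAA} is obtained by telescoping.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass}, fix $p\in\Omega$ and put $C:=K^2M_N/(\alpha\kappa)$. Then Algorithm~\ref{alg1} satisfies
\[
\min_{N\le j\le n}\|y_j-w_j\|\le\left(\frac{C}{n-N+1}\right)^{1/2}\qquad\text{for all }n\ge N.
\]
\end{theorem}

\begin{proof}
By \eqref{res} and \eqref{key}, $\sum_{j=N}^n\|y_j-w_j\|^2\le\frac{K^2}{\alpha\kappa}\sum_{j=N}^n(M_j-M_{j+1})\le C$.
\end{proof}

\subsection{Strong and Linear Convergence}

Under strong monotonicity, the first inequality in \eqref{key} makes $M_n$ decay geometrically.

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{ass} hold, and let $A+B$ be $\nu$-strongly monotone. Then \eqref{problem} has a unique solution $p$, and Algorithm~\ref{alg1} converges to it $R$-linearly: there are $c>0$ and $\rho\in(0,1)$ with $\|x_n-p\|\le c\rho^n$ for all $n$.
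\end{theorem}

\begin{proof}
Uniqueness is immediate from strong monotonicity. By \eqref{incl}, $\nu\|y_n-p\|^2\le\langle v_n,y_n-p\rangle$, so $\|y_n-p\|\le\|v_n\|/\nu$. For $n\ge N$, \eqref{res} then gives
\[
\|w_n-p\|\le K_1\|u_n-w_n\|,\qquad K_1:=K\max\{1,1/\nu\}.
\]
Put $\omega:=\min\{1,\kappa/K_1^2\}$. By \eqref{fejer}, $\|u_n-p\|^2\le(1-\omega)\|w_n-p\|^2\le(1-\omega)M_n$. Thus \eqref{key} gives $M_{n+1}\le(1-\alpha\omega)M_n$ for $n\ge N$. Take $\rho=\sqrt{1-\alpha\omega}$, and choose $c\ge\rho^{-N}\sqrt{M_N}$ large enough to cover the indices $n<N$.
\end{proof}

\begin{remark}
Theorems 11 and 12 of \cite{UAA} assume that $A$ is $\nu$-strongly monotone, and then so is $A+B$. In that case (A3) is automatic: the map $J_t^A\circ(I-tB)$ has Lipschitz constant $\sqrt{1+t^2L^2}/(1+t\nu)$, which is less than $1$ for small $t>0$, and its fixed point lies in $\Omega$. The first of those theorems asserts strong convergence of Algorithm~\ref{alg1}. The second asserts $R$-linear convergence of the variant IPCMAS2. This is the case $\beta=0$, $\alpha<1/3$, $\theta_n\equiv\theta\in[0,1/\tau-1)$ of Algorithm~\ref{alg1}, for an explicit constant $\tau\ge3/4$, and it satisfies (A4). Theorem~\ref{thm:linear} therefore contains both results.
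\end{remark}

\subsection{Strong Convergence Without Strong Monotonicity}

In the last algorithm of \cite{UAA} the inertial terms are forced to be small. They can be treated as errors, so Lemma~\ref{lem:key} is not needed.

\begin{assumption}\label{ass2}
Conditions \textup{(A1)--(A3)} hold, and the sequences $\{\alpha_n\}\subset(0,1)$, $\{\sigma_n\}$ and $\{\varepsilon_n\}\subset(0,\infty)$ satisfy, for some $\sigma>0$,
\[
\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\sigma\le\sigma_n\le1-\alpha_n,\qquad\varepsilon_n/\alpha_n\to0.
\]
\end{assumption}

\begin{algorithm}[DIPCM \cite{UAA}]\label{alg2}
Keep Steps 0 and 2 of Algorithm~\ref{alg1}, and replace the other two by the following.
\begin{description}
\item[Step 1.] Pick $\beta_n,\theta_n\ge0$ with $\max\{\beta_n,\theta_n\}\|x_n-x_{n-1}\|\le\varepsilon_n$. Put $z_n=x_n+\beta_n(x_n-x_{n-1})$ and $w_n=x_n+\theta_n(x_n-x_{n-1})$.
\item[Step 3.] Put $x_{n+1}=(1-\alpha_n-\sigma_n)z_n+\sigma_nu_n$.
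\end{description}
\end{algorithm}

The explicit inertial parameters of \cite{UAA} satisfy the requirement of Step 1, with $\varepsilon_n$ equal to the number called $\varepsilon_n'$ there. That paper imposes the stronger condition $\sum_n\varepsilon_n/\alpha_n<\infty$. The next theorem thus contains \cite[Theorem~13]{UAA}. Its proof uses only familiar devices for Halpern-type iterations, and its last step is a special case of a lemma of Xu~\cite{Xu}.

\begin{theorem}\label{thm:halpern}
Under Assumption~\ref{ass2}, the sequence $\{x_n\}$ of Algorithm~\ref{alg2} converges strongly to the minimum-norm solution $p=P_\Omega(0)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:minty} and the projection theorem, $p$ exists and $\langle p,p-x\rangle\le0$ for all $x\in\Omega$. Let $n\ge N$, put $s_n:=\|x_n-p\|^2$, and write
\[
x_{n+1}-p=h_n-\alpha_np,\qquad h_n:=(1-\alpha_n-\sigma_n)(z_n-p)+\sigma_n(u_n-p).
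\]

\textbf{Claim 1.} \emph{The iterates are bounded.} The points $z_n$ and $w_n$ are within $\varepsilon_n$ of $x_n$, so \eqref{fejer} gives
\[
\|x_{n+1}-p\|\le(1-\alpha_n)\|x_n-p\|+\alpha_n\bigl(\|p\|+\varepsilon_n/\alpha_n\bigr).
\]
Since $\{\varepsilon_n/\alpha_n\}$ is bounded, the claim follows by induction. In particular, there is a constant $D$ such that $\|z_n-p\|^2$ and $\|w_n-p\|^2$ are at most $s_n+D\varepsilon_n$.

\textbf{Claim 2.} \emph{We have $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n$, where}
\[
b_n:=2\langle p,p-x_{n+1}\rangle+\frac{D\varepsilon_n}{\alpha_n}-\frac{\sigma\kappa}{\alpha_n}\|u_n-w_n\|^2.
\]
Indeed, expanding $\|h_n\|^2=\|x_{n+1}-p+\alpha_np\|^2$ gives the first inequality below, while convexity and \eqref{fejer} give the second:
\[
s_{n+1}-2\alpha_n\langle p,p-x_{n+1}\rangle\le\|h_n\|^2\le(1-\alpha_n)s_n+D\varepsilon_n-\sigma\kappa\|u_n-w_n\|^2.
\]

\textbf{Claim 3.} $\limsup_nb_n\le0$. Otherwise there are $\epsilon>0$ and a subsequence along which $b_n\ge\epsilon$ and $w_n\rightharpoonup\bar x$. The first two terms of $b_n$ are bounded, so $\|u_n-w_n\|^2=O(\alpha_n)\to0$ along this subsequence. Hence $\bar x\in\Omega$ by Lemma~\ref{lem:step}. Along the same subsequence,
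\[
x_{n+1}-w_n=(1-\alpha_n-\sigma_n)(z_n-w_n)+\sigma_n(u_n-w_n)-\alpha_nw_n\to0,
\]
so $x_{n+1}\rightharpoonup\bar x$. Dropping the last term of $b_n$ and passing to the limit gives $\epsilon\le2\langle p,p-\bar x\rangle\le0$, a contradiction.

Finally, let $\epsilon>0$ and write $[t]_+=\max\{t,0\}$. Claims 2 and 3 give $[s_{n+1}-\epsilon]_+\le(1-\alpha_n)[s_n-\epsilon]_+$ for all large $n$. Since $\sum_n\alpha_n=\infty$, it follows that $\limsup_ns_n\le\epsilon$. Thus $s_n\to0$.
\end{proof}

\section{Example: Sharpness of the Constant}\label{S:4}

Theorem~\ref{thm:weak} fails if $1/2$ is replaced in (A4) by any larger number. To see this, we realize within Step 2 the scalar test map $x\mapsto-qx$ used in \cite{MFP}.

Let $\HH=\mathbb R$ and $B=0$. Let $A$ be the normal cone operator of $\{0\}$, so that $A(0)=\mathbb R$ and $A(x)=\emptyset$ for $x\ne0$. Then $\Omega=\{0\}$, $y_n=0$, $d_n=w_n$ and $u_n=(1-\gamma)w_n$. Given $\alpha\in(1/2,1)$, take
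\[
\beta=0,\qquad\theta_n\equiv1,\qquad\gamma=\frac{2(1+\alpha)}{3\alpha}\in(0,2),
\]
so that $\delta=\alpha$. If $x_{n-1}=-x_n$, then $w_n=3x_n$ and
\[
x_{n+1}=(1+2\alpha-3\alpha\gamma)x_n=-x_n.
\]
Starting from $x_0=1$ and $x_1=-1$, Algorithm~\ref{alg1} produces the divergent sequence $x_n=(-1)^n$. We do not claim that (A4) is necessary when $\beta>0$.

\section{Conclusion}\label{S:5}

In the variables $x_n$ and $2x_n-x_{n-1}$, the double inertial projection--contraction method can be analyzed like a method without inertia. The single inequality \eqref{key} gives weak convergence, the residual estimate and $R$-linear convergence, under weaker hypotheses than those of \cite{UAA}. Lemma~\ref{lem:key} uses nothing about $u_n$ except \eqref{fejer}, so it holds for any other inner step with that property.

\end{document}
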